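\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\TG}{\mathsf{TG}}
\newcommand{\Ed}{E_{\mathsf{d}}}
\newcommand{\Es}{E_{\mathsf{s}}}
\newcommand{\bin}{\mathsf{bin}}
\newcommand{\void}{\mathsf{void}}
\newcommand{\hf}{\hat{f}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1.}~~}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Augmented Shuffle Differential Privacy with Linear Communication for Arbitrarily Large Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the augmented shuffle model of DP (Differential Privacy), the shuffler supplies the noise, which protects against colluding and fake users. For large domains, Murakami, Sei, and Eriguchi gave a protocol in this model from any public-key encryption scheme. It sends $O(n+\mu\sqrt{ld})$ ciphertexts for $n$ users, $d$ items, and $l$ selected hash values, where $\mu=\Theta(\epsilon^{-1}\log(1/\delta))$.

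We reduce this to $O(n)$ ciphertexts with the LBD (Late-Binding-Dummy) protocol, in which the shuffler decides what its dummies stand for after it has sent them. The protocol keeps the same cryptographic assumption, message pattern, poisoning bound, and variance for selected items. Its maximum error is $O(\log(d/\delta)/(\epsilon n))$, and it is private against either server colluding with all users but one. At a polylogarithmic overhead, it estimates every item without bias and with variance arbitrarily close to that of the Laplace mechanism. When only the data collector colludes with users, as in the threat model of Murakami et al., two more messages give maximum error $O(\log(1/\delta)/(\epsilon n))$ for every $d$. To our knowledge, this error was previously attained with linear communication and subquadratic work only with homomorphic encryption or other tools of secure computation. We also treat key-value data.
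\end{abstract}

\section{Introduction}
DP (Differential Privacy)~\cite{DR} is most accurate when a trusted curator holds the raw data. The shuffle model~\cite{Prochlo,Cheu} replaces the curator with two parties that do not collude: a shuffler, which permutes encrypted reports, and a data collector, which decrypts them. If the noise comes from the users, however, those who side with the collector can withdraw their share of it~\cite{Wang}, and fake users can gain influence by omitting it~\cite{Cao}.

The LNF (Local-Noise-Free) protocol~\cite{LNF} avoids both problems by having the shuffler add dummy reports for each of the $d$ items. Its cost is therefore linear in $d$. Murakami, Sei, and Eriguchi~\cite{FME} lowered the cost with their FME (Filtering-with-Multiple-Encryption) protocol. It needs one message per user, three messages between the servers, and an arbitrary PKE (Public-Key Encryption) scheme.

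The cost of FME still grows as $\sqrt d$, which excludes domains such as URLs or 128-bit identifiers. The protocol of Bell et al.~\cite{Bell} has cost linear in the number $n$ of users, but it needs homomorphic encryption. In this work, we obtain linear cost from arbitrary PKE.

\subsection{Technical Overview}
\head{Our Protocol}
FME selects popular hash values and then pays for dummies on all of their preimages. Our LBD (Late-Binding-Dummy) protocol instead lets the collector decode a short list $\Lambda$ of popular \emph{items} from a noisy sketch. The collector must then count these items without opening any report, because a report may hold an item that has no dummies.

For this purpose, a user with item $x$ gives the collector a tag $F_k(x)$ and gives the shuffler the one-time key $k$ of a pseudorandom permutation $F$. After both servers have shuffled, the shuffler returns $F_k(y)$ for the $O(1)$ listed items $y$ in the report's hash bucket. The collector learns which of them, if any, matches the tag.

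The matches must be covered by dummies, and these must be shuffled in before $\Lambda$ exists. The shuffler therefore inserts \emph{blanks} with random tags. Since it knows these tags, it can later make any blank match any listed item.

\head{Technical Novelty}
The sketch combines known ideas (Section~\ref{sec:related}). The main new step is the late binding of dummies. It yields exactly the LNF counts on a list chosen after all reports were sent, at no cost for the unlisted items. A second new step recovers long items from short fingerprints by opening a small sample of matching reports. We show that this sample hides the number of holders from the shuffler.

\subsection{Our Contributions}
We prove the following from any PKE scheme.
\begin{itemize}
\item LBD sends $O(n)$ ciphertexts and has maximum error $O(\log(d/\delta)/(\epsilon n))$. It retains the message pattern, the variance, and the poisoning bound of FME (Theorem~\ref{thm:main}(a)).
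\item With $O(n\log(d/\delta)\log(1/\delta))$ ciphertexts, \emph{every} item has an unbiased estimate with variance arbitrarily close to the LNF bound $8/(\epsilon n)^2$ (Theorem~\ref{thm:main}(c)). Both FME and~\cite{Bell} estimate filtered items by zero.
\item In the threat model of~\cite{FME}, we attain the optimal order $\min\{\log d,\log(1/\delta)\}/(\epsilon n)$ of the maximum error (Theorems~\ref{thm:main}(b) and~\ref{thm:long}). This takes $O(n)$ ciphertexts if $d\ge\delta^{-\Omega(1)}$ and $O(n\log(1/\delta))$ otherwise.
\end{itemize}
Our results are asymptotic. The proved constants in the maximum error are large, and we report no experiments. All proofs are in the appendices.

\section{Related Work}\label{sec:related}
\head{Shuffle DP}
Ghazi et al.~\cite{Ghazi} and Luo et al.~\cite{Luo} handle large domains in the pure shuffle model. The latter already achieve $O(n)$ messages and maximum count error $O(\log d+\epsilon^{-1}\sqrt{\log d\log(1/\delta)})$. Their variance per item exceeds ours by a factor of order $\log(1/\delta)$, and one message supports many items, which helps a poisoning attacker. Their methods for finding all frequent items take time linear in $d$ or nearly quadratic in $n$. Our Lemma~\ref{lem:probe} is a Poisson form of the balls-into-bins argument in these two papers.

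In later work, Murakami et al.~\cite{FODP} combine the augmented shuffle model with a count-min sketch and report lower costs than FME. Count-min estimates are biased by collisions, whereas the counts of our listed items contain no collision term.

\head{Heavy Hitters and Sparse Histograms}
Our filter follows the hashed prefix search of Bassily et al.~\cite{TreeHist}, with a large branching factor as in Wu and Wirth~\cite{Wu}. With a trusted curator, Aum\"uller et al.~\cite{ALP} give a compact histogram whose error per item is within a constant factor of the Laplace mechanism.

\head{Cryptographic Protocols}
The closest result in cost and accuracy is that of Bell et al.~\cite{Bell}, who obtain count error $O(\epsilon^{-1}\log(1/\delta))$ at linear cost using homomorphic encryption. Like them, we let both servers add dummies. Braun et al.~\cite{Braun} achieve this error against a malicious server colluding with users, which is a stronger adversary than ours.

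Poplar~\cite{Poplar} needs only symmetric cryptography and secure channels. Its work is proportional to $n$ times the number of candidates, which is nearly quadratic at our thresholds. Hash-Prune-Invert~\cite{HPI} makes the error of such protocols independent of $d$ by finding heavy hashes and then recovering their preimages. Section~\ref{sec:long} borrows this outline and supplies its own recovery step.

Comparing pseudorandom tags within hash buckets is standard in private set intersection~\cite{PSZ}. Fixing the meaning of a message after it is sent is familiar from the simulators for non-committing encryption~\cite{CFGN}. Here an actual party does so in order to add noise.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
User $u_i$, $i\in[n]$, holds an item $x_i\in[d]$. Item $x$ has count $c_x=|\{i:x_i=x\}|$ and frequency $f_x=c_x/n$. The \emph{maximum error} of estimates $\hf$ is $\max_x|\hf_x-f_x|$. We assume $2\le n\le d$, $0<\epsilon\le1$, and $0<\delta\le1/n$. We write $\log$ for the binary logarithm and $e_j$ for a unit vector. A random hash function with range of size $B$ is \emph{universal} if any two distinct inputs collide with probability at most $1/B$.

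\subsection{Differential Privacy}
We write $X\approx_{\epsilon,\delta}Y$ if $\Pr[X\in S]\le e^\epsilon\Pr[Y\in S]+\delta$ for every $S$, and likewise with $X$ and $Y$ exchanged. An algorithm is $(\epsilon,\delta)$-DP if its outputs on databases differing in one entry are so related. The relation is preserved by post-processing and by mixtures, and its parameters add under adaptive composition~\cite{DR}. Changing each side by $\xi$ in total variation adds at most $(1+e^\epsilon)\xi$ to $\delta$.

Let $\mu=\lceil\frac2\epsilon\ln\frac2\delta\rceil$. The truncated geometric distribution $\TG(\epsilon,\delta)$ gives $j\in\{0,\dots,2\mu\}$ probability proportional to $e^{-\epsilon|j-\mu|/2}$. Its properties are standard.

\begin{lemma}\label{lem:tg}
A sample $z\sim\TG(\epsilon,\delta)$ has mean $\mu$ and variance at most $8/\epsilon^2$, and $\Pr[|z-\mu|\ge u]\le2e^{-\epsilon u/2}$. If $\mathbf z$ is a vector of independent samples and each of $v,v'$ is a unit vector or zero, then $\mathbf z+v\approx_{\epsilon,\delta}\mathbf z+v'$.
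\end{lemma}

\subsection{Cryptography and Communication Cost}
Let $\gamma$ be the security parameter. The quantities $n$, $\log d$, $1/\epsilon$, and $\log(1/\delta)$ are at most polynomial in $\gamma$. We ignore the negligible error of sampling with finite precision.

Our only assumption is a perfectly correct PKE scheme that is IND-CPA secure against polynomial-size attackers. We write $\Ed[\cdot]$ and $\Es[\cdot]$ for fresh encryptions to the collector and to the shuffler. Plaintexts of the same kind are padded to equal length. We use three textbook consequences of the assumption~\cite{Goldreich}. Security extends to many messages. Hybrid encryption maps $j$ bits to $\tau+j$ bits, where $\tau\ge\gamma$ is the length of an encrypted $\gamma$-bit key. Finally, there is a pseudorandom permutation $F_k$ on $\{0,1\}^\ell$, $\ell=2\max\{\gamma,\lceil\log d\rceil\}$, with $\gamma$-bit keys.

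The cost $C_{tot}$ is the expected total length of all messages, in units of $\tau+\lceil\log d\rceil$ bits, the size of one encrypted item. As in~\cite{FME}, public keys and public hash functions are not counted.

\section{Collusion and Poisoning Attacks}
\subsection{Threat Model}
The two servers follow the protocol and do not collude with each other. The estimates are the output of the collector and are not given to the shuffler.

\begin{definition}[Computational DP, cf.~\cite{MPRV}]\label{def:cdp}
Fix a victim $u_i$. The \emph{view} of a server consists of the public parameters, its own key and coins, the messages it receives, and the items of all users other than $u_i$. The view \emph{with collusion} also contains the coins of those users. A protocol is $(\epsilon,\delta)$-CDP against the server if, for every $i$, all databases $D,D'$ differing only in entry $i$, and every polynomial-size $\mathcal A$,
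\begin{multline*}
\Pr[\mathcal A(\mathsf{View}(D))=1]\\
\le e^\epsilon\Pr[\mathcal A(\mathsf{View}(D'))=1]+\delta+\mathsf{negl}(\gamma).
\end{multline*}
\end{definition}

The threat model of~\cite[Sec.~IV-A]{FME} lets either server know the other users' items and lets the collector collude with those users. Section~\ref{sec:lbd} tolerates collusion by either server.

\subsection{Data Poisoning Attacks}
An attacker adds $n'$ fake users, who send arbitrary messages in order to promote a set $\calT\subseteq[d]$. Let $\hf$ and $\hf'$ be the estimates without and with them. Following~\cite{Cao,FME}, $G^{\max}$ is the largest value of $\sum_{x\in\calT}\E[\hf'_x-\hf_x]$ that the attacker can achieve. It measures promotion and does not address suppression. We put $\lambda=n'/(n+n')$ and $f_\calT=\sum_{x\in\calT}f_x$.

\section{Baseline Protocols}\label{sec:base}
\head{LNF Protocol}
The shuffler adds a random number of encrypted copies of every item and shuffles~\cite{LNF}. With $\TG(\epsilon,\delta)$ dummies, all estimates are unbiased with variance at most $8/(\epsilon n)^2$, the variance of the Laplace mechanism. The cost is $O(n+\mu d)$.

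\head{FME Protocol}
The servers run LNF on hash values in $[b]$, select at most $l$ of them, and run LNF on their preimages~\cite{FME}. The cost is $O(n+\mu b+\mu ld/b)$, or $O(n+\mu\sqrt{ld})$ for the best $b$. The poisoning gain is $\lambda(1-f_\calT)+\sum_{x\in\calT}\eta_xf_x$, where $\eta_x$ is the probability that $x$ is not selected in the absence of fake users.

We do not rely on the privacy proof in~\cite{FME}, for two reasons. First, Algorithm~1 there adds no second-stage dummies to the symbol $\bot$ for unselected items. Without sampling, the collector then sees the exact number of users with such items. Adding dummies for $\bot$ repairs this. Second, Definition~\ref{def:cdp} gives the shuffler its own coins, so the selected set must also depend on noise from the collector.

\head{Limit on Accuracy}
The usual packing argument~\cite{Vadhan} gives a benchmark that holds even with a trusted curator.

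\begin{lemma}\label{lem:lower}
Let $\delta\le n^{-2}$ and $k\in[n]$. If an $(\epsilon,\delta)$-DP algorithm has maximum error below $k/(2n)$ with probability at least $1/2$ on every database, then $k\ge\frac1\epsilon\ln(\frac14\min\{d-1,\delta^{-1/2}\})$.
\end{lemma}

Our optimality claims refer to this bound and its range of $\delta$.

\section{Late-Binding-Dummy Protocol}\label{sec:lbd}
\subsection{Technical Motivation and Overview}
The term $\mu ld/b$ in the cost of FME arises because the collector decrypts every report in a selected bucket. In LBD it never decrypts an item. Each user sends a \emph{probe}, which is used to build $\Lambda$, and a \emph{record}, which is only tested against $\Lambda$. The shuffler's blanks hide the test results from the collector. The shuffler sees the hash bucket of each record, so the collector adds \emph{decoys} to hide these in turn.

\subsection{Details}
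\head{Parameters}
Fix a constant $\theta\in(0,1/4]$; hidden constants may depend on it. Let
\begin{gather*}
\epsilon_1=\theta\epsilon,\quad \epsilon_2=(1-\theta)\epsilon,\quad \delta_0=\delta/8,\quad w=\lceil\theta\log n\rceil,\\
G=\lceil(\log d)/w\rceil,\quad R_0=w+\lceil\log(Gn^5)\rceil.
\end{gather*}
We use distributions $\calD_j$ with means $\mu_j$ and variances $\sigma_j^2$. Let $\calD_2=\TG(\epsilon_2,\delta_0)$ and $\calD_3=\TG(\epsilon_1,\delta_0)$. The distribution $\calD_1$, a sampling rate $\beta$, and a repetition count $R$ depend on the mode.
\begin{itemize}
\item \emph{Poisson mode:} $\calD_1$ is Poisson with mean $1$, $\beta=\epsilon_1/2$, and $R=\max\{R_0,\lceil24\ln(6/\delta_0)/G\rceil\}$.
\item \emph{Geometric mode:} $\calD_1=\calD_3$, $\beta=1$, and $R=R_0$.
\end{itemize}
In both modes, let $L=GR$ and
\[
a=\frac{32\beta}{\epsilon_1},\quad t=\frac{L}{2\epsilon_1},\quad T=384t,\quad l=\Big\lceil\frac nt\Big\rceil\le n.
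\]
Let $b\ge\max\{l,2\}$ be a power of two, and let $m=2\mu_2(l+b)$.

For the filter, we write items as $Gw$-bit strings and let $x^{(j)}$ be the first $jw$ bits of $x$. The public hash functions are mutually independent. They are a universal $h_{j,r}:\{0,1\}^{jw}\to[l]$ for each $(j,r)\in[G]\times[R]$, and a function $g:[d]\to[b]$ with uniform, 3-wise independent values. A \emph{cell} is an element of $[G]\times[R]\times\{0,\dots,l\}$.

\head{Protocol}
Every shuffle below is uniform and secret. Malformed messages are discarded or answered by $\void$.

\smallskip\noindent\emph{Step 1 (users $\to$ shuffler).}
User $u_i$ draws $(j,r)$ uniformly. With probability $\beta$ she sets $p_i=(j,r,h_{j,r}(x_i^{(j)}))$, and otherwise $p_i=(j,r,0)$. She draws a key $k_i$ and sends the probe $\Ed[p_i]$ and the record
\[
\Ed\big[F_{k_i}(x_i),\ \Es[g(x_i),k_i]\big].
\]
We call $F_{k_i}(x_i)$ the \emph{tag} and $g(x_i)$ the \emph{label}.

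\smallskip\noindent\emph{Step 2 (shuffler $\to$ collector).}
For each cell, the shuffler adds a number of dummy probes drawn from $\calD_1$. For each $\iota\in[m]$, it draws a uniform tag $\alpha_\iota\in\{0,1\}^\ell$ and adds the blank record $\Ed[\alpha_\iota,\Es[\mathsf{blank},\iota,\alpha_\iota]]$. It shuffles the probes and the records separately and sends both lists.

\smallskip\noindent\emph{Step 3 (collector $\to$ shuffler).}
The collector counts the probes in each cell and adds its own sample of $\calD_1$ to each count. The filter described below turns these counts into a list $\Lambda$ of at most $l$ items. The collector then removes the outer layer of each record and keeps the tag. For each $v\in[b]$, it draws $z'_v\sim\calD_3$ and creates $z'_v$ decoys $\Es[v,k]$ with fresh keys $k$. It shuffles the inner ciphertexts together with the decoys and sends these \emph{entries} and $\Lambda$.

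\smallskip\noindent\emph{Step 4 (shuffler $\to$ collector).}
The \emph{bins} are the items $y\in\Lambda$, with label $g(y)$, and symbols $\bot_v$ for $v\in[b]$, with label $v$. For each bin $\omega$, the shuffler draws $z_\omega\sim\calD_2$ and binds $z_\omega$ unused blanks to $\omega$. There are enough blanks because $z_\omega\le2\mu_2$. Let $\Lambda_v=\Lambda\cap g^{-1}(v)$. The shuffler decrypts the entries and answers them in order.
\begin{itemize}
\item An entry $(v,k)$ gets $(v,(F_k(y))_{y\in\Lambda_v})$.
\item A blank $\iota$ bound to a bin $\omega$ with label $v$ gets $(v,(s_y)_{y\in\Lambda_v})$. The tuple is uniform among tuples of distinct $\ell$-bit strings in which $s_y=\alpha_\iota$ if and only if $y=\omega$.
\item An unbound blank gets $\void$.
\end{itemize}

\noindent\emph{Step 5 (collector).}
The collector undoes its shuffle and drops the decoys and void answers. A record with answer $(v,(s_y))$ is counted in bin $y$ if $s_y$ equals its tag, and in bin $\bot_v$ if there is no such $y$. Let $N_\omega$ be the resulting counts. For $x\in\Lambda$, the collector sets $\hf_x=\tf_x=(N_x-\mu_2)/n$. For $x\notin\Lambda$, it sets $\hf_x=0$ and
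\[
\tf_x=\frac1n\Big(N_{\bot_{g(x)}}-\frac1{b-1}\sum_{v\ne g(x)}N_{\bot_v}\Big).
\]
The sparse estimate $\hf$ corresponds to the output of FME. The estimate $\tf$ is evaluated on demand.

\head{Filtering Items}
A cell is \emph{hot} if its noisy count is at least $2\mu_1+2a$. A string $y\in\{0,1\}^{jw}$ \emph{passes} if more than half of the $R$ cells $(j,r,h_{j,r}(y))$ are hot. Let $S_0$ contain only the empty string. For $j=1,\dots,G$, let $S_j$ consist of the passing $w$-bit extensions of strings in $S_{j-1}$, keeping the first $l$ if there are more. The list $\Lambda$ consists of the items in $S_G$.

\subsection{Theoretical Properties}
\head{Privacy and Robustness}
The first two results hold in both modes and for every admissible $b$.

\begin{theorem}\label{thm:dp}
For every choice of the hash functions, LBD is $(\epsilon,\delta)$-CDP against each server, with collusion.
\end{theorem}

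\begin{theorem}\label{thm:poison}
Let $\eta_x=\Pr[x\notin\Lambda]$ in the absence of fake users. The estimate $\hf$ satisfies
\[
G^{\max}\le\lambda(1-f_\calT)+\textstyle\sum_{x\in\calT}\eta_xf_x,
\]
and $\eta_xf_x\le T/n$ for every $x$.
\end{theorem}

No proof of well-formedness is required from the users, because any record is counted in at most one bin.

\head{Efficiency}
The next bound has no term in $d/b$.

\begin{theorem}\label{thm:cost}
LBD has $C_{tot}=O(n+\mu_1Ll+\mu_3b)$. The same bound holds for the expected number of encryptions, decryptions, and evaluations of $F$. The filter evaluates at most $Ll2^w$ hashes.
\end{theorem}

\head{Accuracy}
Listed items are estimated exactly as in LNF with budget $\epsilon_2$.

\begin{theorem}\label{thm:acc}
(i) For $x\in\Lambda$, we have $\E[\hf_x\mid\Lambda]=f_x$ and $\V[\hf_x\mid\Lambda]=\sigma_2^2/n^2\le8/(\epsilon_2n)^2$.

(ii) With probability at least $1-2n^{-4}$, every item with $c_x\ge T$ is listed and $\hf$ has maximum error at most $T/n$.

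(iii) For every $x\in[d]$, we have $\E[\tf_x]=f_x$ and
\[
\V[\tf_x]\le\frac1{n^2}\Big(\sigma_2^2+\frac{\sigma_2^2+nT+1}{b-1}\Big).
\]
\end{theorem}

\subsection{Choosing the Mode and the Range $b$}
We can now state the main result. Let $H=\log(d/\delta)$ in Poisson mode and $H=\log d$ in geometric mode. We assume $H\le\epsilon n$, since an error bound of $H/(\epsilon n)$ is otherwise trivial.

\begin{theorem}\label{thm:main}
LBD uses one message per user and three messages between the servers. It has the guarantees of Theorems~\ref{thm:dp}, \ref{thm:poison}, and~\ref{thm:acc}, and its filter evaluates $O(n^{1+\theta})$ hashes. With probability at least $1-2n^{-4}$, the maximum error of $\hf$ is $O(H/(\epsilon n))$. Moreover:
\begin{itemize}
\item[(a)] In Poisson mode with the least admissible $b$, we have $C_{tot}=O(n)$.
\item[(b)] In geometric mode with the least admissible $b$, we have $C_{tot}=O(n\log(1/\delta))$.
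\item[(c)] In Poisson mode, a suitable $b$ gives $C_{tot}=O(n\log(d/\delta)\log(1/\delta))$ and, for every $x\in[d]$,
\[
\E[\tf_x]=f_x,\qquad \V[\tf_x]\le\frac{1+\theta}{(1-\theta)^2}\cdot\frac8{(\epsilon n)^2}.
\]
\end{itemize}
\end{theorem}

Part~(a) is within a constant factor of the cost of collecting one encrypted item from each user. By Lemma~\ref{lem:lower}, its error is optimal when $\log d=\Theta(\log(1/\delta))$. The error in part~(b) is optimal whenever $\log d=O(\log(1/\delta))$.

\section{Removing the Domain Size from the Error}\label{sec:long}
\subsection{Our Protocol for Long Items}
Let $s=\lceil\log(8n^5/\delta)\rceil=O(\log(1/\delta))$. If $d<2^s$, Theorem~\ref{thm:main}(a) already gives error $O(\log(1/\delta)/(\epsilon n))$. We therefore assume $d\ge2^s$ and, as before, $\log(2^s/\delta)\le\epsilon n$.

Let $\varphi:[d]\to\{0,1\}^s$ be an independent public universal hash function. We run LBD as in Theorem~\ref{thm:main}(a) on the \emph{fingerprints} $y_i=\varphi(x_i)$, with domain size $2^s$. User $u_i$ also draws a uniform pad $\nu_i$ of $\lceil\log d\rceil$ bits, and her record becomes
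\[
\Ed\big[F_{k_i}(y_i),\ \nu_i,\ \Es[g(y_i),k_i,x_i\oplus\nu_i]\big].
\]
Each blank carries a uniform pad, and each decoy has a uniform third field. Let $K=\lceil4s/\epsilon_1\rceil$. Two more steps follow.

\smallskip\noindent\emph{Step 6 (collector $\to$ shuffler).}
The collector draws $z''_y\sim\calD_3$ for each $y\in\Lambda$ and forms
\[
\Gamma=\{y\in\Lambda:N_y+z''_y\ge K+2\mu_2+2\mu_3\}.
\]
For each $y\in\Gamma$, it draws a uniform ordered sample of $s$ distinct records counted in bin $y$. It sends $y$, the pads of these records, and their positions among the entries of Step~3.

\smallskip\noindent\emph{Step 7 (shuffler $\to$ collector).}
For each $y\in\Gamma$, the shuffler takes the first sampled entry that is not a blank, if there is one. It removes the pad from the third field and returns the resulting item $x$. The collector reports $\hf_x=(N_y-\mu_2)/n$. All other items are estimated by zero.

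\subsection{Theoretical Properties}
\begin{theorem}\label{thm:long}
This protocol is $(\epsilon,\delta)$-CDP against the collector with collusion and against the shuffler without collusion. It has $C_{tot}=O(n)$, and its filter evaluates $O(n^{1+\theta})$ hashes. With probability at least $1-3n^{-4}$, its maximum error is $O(\log(1/\delta)/(\epsilon n))$.
\end{theorem}

Here privacy also uses the randomness of $\varphi$, so the items must not depend on $\varphi$. We make no poisoning claim for this variant. The restriction on the shuffler is necessary for it: with the other users' coins, the shuffler could recognize the victim's entry in a sample.

\section{Application to Key-Value Data}\label{sec:kv}
\head{Protocol}
Suppose that each user holds at most $\kappa\le d$ pairs with distinct keys in $[d]$ and values in $[-1,1]$. Let $\Phi_x$ be the fraction of users with key $x$, and let $\Psi_x$ be their mean value. Padding-and-sampling~\cite{PCKV} pads a user's set to $\kappa$ pairs with reserved keys, picks one pair uniformly, and rounds its value to $\pm1$ without bias.

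Each user runs this procedure twice, independently. The first key determines her probe. The second pair determines her tag, and its key determines her label. As in~\cite{FME}, we filter keys and count pairs. We use the parameters of Theorem~\ref{thm:main}(a) for $d+\kappa$ keys, set $m=2\mu_2(2l+b)$, and run Steps~4 and~5 with the list $\Lambda\times\{\pm1\}$. For $x\in\Lambda\cap[d]$, let
\begin{align*}
\hat\Phi_x&=\tfrac\kappa n(N_{x,1}+N_{x,-1}-2\mu_2),\\
\hat\Sigma_x&=\tfrac\kappa n(N_{x,1}-N_{x,-1}).
\end{align*}
The mean is estimated by $\hat\Sigma_x/\hat\Phi_x$, as in~\cite{FME}.

\head{Theoretical Properties}
Because the two samples are independent, the selection of a key does not bias its counts.

\begin{theorem}\label{thm:kv}
This protocol is $(\epsilon,\delta)$-CDP against each server, with collusion, and has $C_{tot}=O(n)$. Each key with $\Phi_x\ge2\kappa T/n$ is listed with probability at least $1-2n^{-4}$. Given $\Lambda\ni x$, the estimates $\hat\Phi_x$ and $\hat\Sigma_x$ have means $\Phi_x$ and $\Phi_x\Psi_x$, and
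\[
\V[\hat\Phi_x\mid\Lambda]=\Phi_x(\kappa-1)/n+2\kappa^2\sigma_2^2/n^2.
\]
\end{theorem}

\section{Conclusion}
Late binding of dummies removes the $\sqrt d$ term from the cost of FME without a stronger assumption or an additional message. We leave open whether arbitrary PKE also gives error independent of $d$ at linear cost when either server may collude with users.

\appendices
\section{Proofs of Statements in Sections~\ref{sec:prelim} and~\ref{sec:base}}
\subsection{Proof of Lemma~\ref{lem:tg}}
Let $q=e^{-\epsilon/2}$. A two-sided geometric variable with ratio $q$ has variance $2q/(1-q)^2=1/(2\sinh^2(\epsilon/4))\le8/\epsilon^2$. Its absolute value is at least $u$ with probability at most $2q^u$. The variable $z-\mu$ is obtained by conditioning the absolute value to be at most $\mu$. This keeps the symmetry and decreases the absolute value stochastically, which gives the first three claims.

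The laws of $z$ and $z+1$ have ratio in $[q,1/q]$ on their common support. Each has mass at most $q^\mu\le\delta/2$ outside it. Hence $z\approx_{\epsilon/2,\delta/2}z+1$. Compose over the at most two coordinates in which $v$ and $v'$ differ. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}
Let every entry of $D_1$ be $1$. For $y\ne1$, obtain $D_y$ by changing $k$ entries to $y$. Let $A_y$ be the event that $y$ is the only item other than $1$ with estimate above $k/(2n)$. It has probability at least $1/2$ under $D_y$. The events are disjoint, so one of them has probability at most $1/(d-1)$ under $D_1$. Applying the DP inequality $k$ times gives $\frac12\le e^{k\epsilon}(\frac1{d-1}+k\delta)$. The claim follows from $k\delta\le\sqrt\delta$. \qed

\section{Proofs of Statements in Section~\ref{sec:lbd}}
\subsection{Three Lemmas}
Put $\bin(x)=x$ for $x\in\Lambda$ and $\bin(x)=\bot_{g(x)}$ otherwise. The list $\Lambda$ is determined by the probes, the cell noise, and the functions $h_{j,r}$. It is therefore independent of $g$ and of all tags.

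\begin{lemma}\label{lem:count}
For every bin, $N_\omega=|\{i:\bin(x_i)=\omega\}|+z_\omega$. Given $\Lambda$ and $g$, the $z_\omega$ are independent samples of $\calD_2$.
\end{lemma}
\begin{proof}
Since $F_{k_i}$ is a permutation, $F_{k_i}(y)$ equals the tag of $u_i$ exactly when $y=x_i$. Her record is thus counted in $\bin(x_i)$. A blank bound to $\omega$ is counted in $\omega$ by the choice of its answer. Nothing else is counted, and the $z_\omega$ are drawn afresh in Step~4.
\end{proof}

\begin{lemma}\label{lem:probe}
Fix the hash functions. Let $Z$ have an independent $\calD_1$ coordinate for each cell, and let $p(x)$ be the random cell chosen by a user with item $x$. Then $Z+e_{p(x)}\approx_{\epsilon_1,\delta_0}Z+e_{p(x')}$ for all $x,x'$.
\end{lemma}
\begin{proof}
In geometric mode, condition on $(j,r)$ and apply Lemma~\ref{lem:tg}.

Consider Poisson mode. For a vector $v$ of counts, let $A_x(v)$ be its sum over the $L$ cells $(j,r,h_{j,r}(x^{(j)}))$. Let $A_\circ(v)$ be its sum over the $L$ cells $(j,r,0)$. For a fixed cell $p$, we have $\Pr[Z+e_p=v]=v_p\Pr[Z=v]$. Therefore
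\[
\frac{\Pr[Z+e_{p(x)}=v]}{\Pr[Z=v]}=\frac{(1-\beta)A_\circ(v)+\beta A_x(v)}L.
\]
Call $v$ \emph{typical} if $A_\circ(v)$, $A_x(v)$, and $A_{x'}(v)$ all lie in $[L/2,3L/2]$. For typical $v$, the right-hand sides for $x$ and $x'$ are at least $1/2$ and differ by at most $\beta$. Their ratio, in either order, is at most $1+2\beta\le e^{\epsilon_1}$.

Under either input, each of the three sums equals $P$ or $P+1$ for a Poisson variable $P$ of mean $L\ge6$. It can leave the interval only if $|P-L|\ge L/3$. The Chernoff bound $\Pr[|P-L|\ge u]\le2e^{-u^2/(2(L+u))}$ limits this probability to $2e^{-L/24}$. So $v$ is atypical with probability at most $6e^{-L/24}\le\delta_0$.
\end{proof}

\begin{lemma}\label{lem:filter}
With probability at least $1-n^{-4}$, the list $\Lambda$ contains every item with $c_x\ge T$.
\end{lemma}
\begin{proof}
For $y\in\{0,1\}^{jw}$, let $c_y$ be the number of users whose item starts with $y$. Call $y$ \emph{heavy} if $c_y\ge T$ and \emph{light} if $c_y\le t$. Write the noisy count of the cell $(j,r,h_{j,r}(y))$ as $X_r+Y_r$, where $X_r$ counts the users' probes and $Y_r$ is the noise of both servers. We say that repetition $r$ \emph{errs} if $y$ is heavy and the cell is not hot, or if $y$ is light and the cell is hot.

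\emph{One repetition.} In both modes, $a\ge16$ and $2\sigma_1^2/a^2\le1/64$. Chebyshev's inequality gives $\Pr[|Y_r-2\mu_1|\ge a]\le1/64$.

If $y$ is heavy, then $X_r$ is at least a binomial variable with mean $\beta c_y/L\ge6a$. The Chernoff bound gives $\Pr[X_r<3a]\le e^{-6a/8}<1/32$. If $y$ is light, universality gives
\[
\E[X_r]\le\frac\beta L\Big(c_y+\frac nl\Big)\le\frac{2\beta t}L=\frac a{32},
\]
so $\Pr[X_r\ge a]\le1/32$. In both cases, repetition $r$ errs with probability at most $1/16$.

\emph{All repetitions.} We use the negative association of occupancy numbers~\cite{NA}. If balls are placed independently, possibly with different distributions, and $X_r$ are the loads of distinct cells, then $\E[\prod_r\psi_r(X_r)]\le\prod_r\E[\psi_r(X_r)]$ for nonnegative functions $\psi_r$ that are all nondecreasing or all nonincreasing.

Fix the hash functions and a set $I\subseteq[R]$. Let $\psi_r(X_r)$ be the probability over $Y_r$ that repetition $r$ errs. These functions are monotone in the same direction, and the $Y_r$ are independent. So the probability that all $r\in I$ err is at most the product of the individual probabilities. The $r$-th factor depends only on $h_{j,r}$, and these functions are independent. Averaging over them gives the bound $16^{-|I|}$. A union bound over sets of size $\lceil R/2\rceil$ shows that a given heavy string fails, or a given light string passes, with probability at most $2^R16^{-R/2}=2^{-R}$.

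\emph{All levels.} Let $P_j$ be the set of $jw$-bit strings that are not light, and let $P_0=S_0$. These sets are determined by the database, and $|P_j|\le l$. Consider all $w$-bit extensions of strings in $P_0,\dots,P_{G-1}$. Except with probability $Gl2^{w-R}\le n^{-4}$, all heavy ones pass and all light ones fail. In that case, induction on $j$ shows that the passing extensions of $S_{j-1}$ lie in $P_j$. Hence no truncation occurs, $S_j\subseteq P_j$, and $S_j$ contains every heavy string of length $jw$, because prefixes of heavy strings are heavy.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dp}}
Fix the hash functions and the items and coins of the other users. Let $x$ be the victim's item. For each server, we replace the view by a computationally indistinguishable one that is DP in $x$. This changes each probability in Definition~\ref{def:cdp} by a negligible amount.

\head{DP for the Data Collector}
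Let the experiment track the origin of each entry, and let the shuffler answer from the plaintext prescribed for that entry instead of decrypting it. By perfect correctness, this does not change the view. The shuffler's secret key is now unused.

First, replace the inner ciphertexts of the victim and of all blanks by encryptions of zeros, while computing the answers as before. The view contains neither the shuffler's secret key nor the coins of these ciphertexts. A reduction that receives the shuffler's public key and $m+1$ challenge ciphertexts can generate everything else itself. Hence the change is indistinguishable by IND-CPA security.

The victim's key $k$ is now used only to evaluate $F_k$. Second, replace $F_k$ by a uniform permutation. This change is indistinguishable by pseudorandomness.

Given $\Lambda$, define a distribution $Q_\omega$ on pairs of a record and an answer for each bin $\omega$. Draw a uniform tag $\alpha$, form the record $\Ed[\alpha,\Es[0]]$, and answer it as a blank with tag $\alpha$ bound to $\omega$. Define $Q_\void$ in the same way with the answer $\void$. A uniform permutation maps distinct inputs to a uniform tuple of distinct strings. So the victim's pair has law $Q_{\bin(x)}$, exactly like a blank bound to $\bin(x)$. Given the bindings, all these pairs are independent.

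Both shuffles in Step~2 are uniform and hidden from the collector. Its view can therefore be generated as follows.
\begin{enumerate}
\item Draw $V=Z+e_{p(x)}$, where $Z$ counts the dummy probes.
\item Encrypt $V_p$ copies of each cell $p$ and shuffle them with the other users' probes. Draw the collector's coins and compute $\Lambda$.
\item Draw $W=(z_\omega)_\omega+e_{\bin(x)}$.
\item Draw $W_\omega$ pairs from each $Q_\omega$, and $m+1-\sum_\omega W_\omega$ pairs from $Q_\void$. Shuffle them with the other users' pairs, which are determined by their items, their coins, and $\Lambda$. The collector's coins determine the answers to the decoys and the order of all answers.
\end{enumerate}
Only stages 1 and 3 use $x$. Stage~1 is $(\epsilon_1,\delta_0)$-DP by Lemma~\ref{lem:probe}. For each $\Lambda$, stage~3 is $(\epsilon_2,\delta_0)$-DP by Lemma~\ref{lem:tg}. The modified view is thus $(\epsilon,2\delta_0)$-DP.

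\head{DP for the Shuffler}
Now let the collector use the prescribed plaintexts instead of decrypting. Replace the victim's two outer ciphertexts by encryptions of zeros. Her true inner ciphertext still appears in Step~3. The change is indistinguishable by IND-CPA security under the collector's key.

Fix the shuffler's coins. Only the message of Step~3 still depends on $x$. The list $\Lambda$ is a function of $Z'+e_{p(x)}$, where $Z'$ is the collector's cell noise. It is $(\epsilon_1,\delta_0)$-DP by Lemma~\ref{lem:probe}.

Let $U=(z'_v)_v+e_{g(x)}$. The entries are a uniform permutation of the other users' inner ciphertexts, those of the blanks, and $U_v$ fresh ciphertexts $\Es[v,k]$ with independent uniform keys for each $v$. They can be generated from $U$, which is $(\epsilon_1,\delta_0)$-DP by Lemma~\ref{lem:tg}. The modified view is thus $(2\epsilon_1,2\delta_0)$-DP, and $2\epsilon_1\le\epsilon$. \qed

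\subsection{Proof of Theorem~\ref{thm:poison}}
Let $\Lambda'$ be the list under attack. Genuine records and blanks are still counted as in Lemma~\ref{lem:count}, and each fake record is counted at most once. Hence $N_x=c_x+c'_x+z_x$ for $x\in\Lambda'$, where $c'_x\ge0$ and $\sum_xc'_x\le n'$. Since $\E[z_x\mid\Lambda']=\mu_2$,
\[
\sum_{x\in\calT}\E[\hf'_x]\le\frac{nf_\calT+n'}{n+n'}=f_\calT+\lambda(1-f_\calT).
\]
Without the attack, $\E[\hf_x]=(1-\eta_x)f_x$. Subtracting gives the first claim. For the second, either $f_x<T/n$, or Lemma~\ref{lem:filter} gives $\eta_x\le n^{-4}\le T/n$. \qed

\subsection{Proof of Theorem~\ref{thm:cost}}
Each probe, record, entry, label, and $\ell$-bit string takes $O(1)$ units. In expectation, there are $n+\mu_1L(l+1)$ probes, $n+m$ records, and $n+m+\mu_3b$ entries. The list has at most $l$ items.

It remains to count the strings in the answers. As $g$ is independent of $\Lambda$, every item $x$ satisfies $\E[|\Lambda_{g(x)}|\mid\Lambda]\le1+l/b\le2$. In expectation, users therefore account for at most $2n$ strings, and blanks bound to items for at most $2\mu_2l$. Since $\sum_v|\Lambda_v|\le l$, the remaining blanks and the decoys account for at most $(\mu_2+\mu_3)l$. The bounds on communication and on cryptographic operations follow from $\mu_2\le\mu_3$ and $l\le b$.

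On each of the $G$ levels, the filter tests at most $l2^w$ strings with $R$ hashes each. \qed

\subsection{Proof of Theorem~\ref{thm:acc}}
Part~(i) follows from Lemmas~\ref{lem:tg} and~\ref{lem:count}.

For~(ii), Lemma~\ref{lem:filter} handles the unlisted items. We have $\epsilon_2T/2\ge96L\ge480\log n$. By Lemma~\ref{lem:tg}, some listed item has $|z_x-\mu_2|\ge T$ with probability at most $2le^{-\epsilon_2T/2}\le n^{-4}$.

For~(iii), condition on $\Lambda$. If $x\in\Lambda$, apply~(i). Otherwise, let $\chi(v)=1$ for $v=g(x)$ and $\chi(v)=-1/(b-1)$ for all other $v$. Then $\sum_v\chi(v)=0$ and $\sum_v\chi(v)^2=b/(b-1)$. By Lemma~\ref{lem:count},
\[
n\tf_x-c_x=\sum_{y\notin\Lambda\cup\{x\}}c_y\chi(g(y))+\sum_v\chi(v)(z_{\bot_v}-\mu_2).
\]
Given $g(x)$, the variables $\chi(g(y))$ are pairwise independent with mean $0$ and variance $1/(b-1)$. Given $g$, the second sum has mean $0$ and variance $\sigma_2^2b/(b-1)$. Hence $\E[\tf_x\mid\Lambda]=f_x$ and
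\[
n^2\,\V[\tf_x\mid\Lambda]\le\sigma_2^2+\frac{\sigma_2^2+\sum_{y\notin\Lambda}c_y^2}{b-1}.
\]
Finally, Lemma~\ref{lem:filter} gives $\E[\sum_{y\notin\Lambda}c_y^2]\le nT+n^{-4}n^2\le nT+1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Since $\log d\le n$, we have $G\le n$ and $R_0=O(\log n)$. Since $d\ge n$, this gives $GR_0=O(\log d)$. Thus $L=O(H)$ in both modes, and
\[
T=O(H/\epsilon),\qquad t=O(n),\qquad Ll\le2\epsilon_1n+L=O(\epsilon n).
\]
The bounds on the error and on the filter follow from Theorems~\ref{thm:acc} and~\ref{thm:cost}. The least admissible $b$ is at most $2l$.

(a) Here $\mu_1=1$ and $\mu_3\le\frac2{\epsilon_1}\ln\frac6{\delta_0}\le t/6$. Hence $\mu_3b\le(n+t)/3$, and Theorem~\ref{thm:cost} gives $O(n)$.

(b) Here $\mu_1=\mu_3=O(\log(1/\delta)/\epsilon)$, and both $Ll$ and $b$ are $O(\epsilon n)$.

(c) Take the least admissible $b$ with $b-1\ge(8+\epsilon_2^2(nT+1))/(8\theta)$. Theorem~\ref{thm:acc}(iii) and $\sigma_2^2\le8/\epsilon_2^2$ give $\V[\tf_x]\le8(1+\theta)/(\epsilon_2n)^2$. Moreover, $b=O(\epsilon nH)$, so $\mu_3b=O(nH\log(1/\delta))$. \qed

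\section{Proofs of Statements in Sections~\ref{sec:long} and~\ref{sec:kv}}
\subsection{Proof of Theorem~\ref{thm:long}}
Let $c_y$ be the number of users with fingerprint $y$. Because $z_y\le2\mu_2$ and $z''_y\le2\mu_3$, Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:K}
c_y\ge K\quad\text{for every }y\in\Gamma.
\end{equation}
From $\epsilon_2\ge3\epsilon_1$ and $s\ge\ln(2/\delta_0)$, we get $K\ge12s/\epsilon_2\ge2\mu_2$. So at most half of the records in a bin $y\in\Gamma$ are blanks. The probability that some sample consists only of blanks is at most $n2^{-s}$. Also, $\varphi$ is injective on any fixed set of at most $n+1$ items, except with probability $n^22^{-s}$. Both probabilities are at most $\min\{\delta_0,n^{-4}\}$.

\head{Efficiency and Accuracy}
By~\eqref{eq:K}, we have $|\Gamma|s\le ns/K\le n$. Steps~6 and~7 thus cost $O(n)$, and Theorem~\ref{thm:main}(a) covers the rest.

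Suppose that neither of the two failures above occurs and that the event of Lemma~\ref{lem:filter} holds. Then every item with count at least $\max\{T,K+2\mu_2+2\mu_3\}$ is reported, and every reported count is off by at most $\mu_2$. Both quantities are $O(\log(1/\delta)/\epsilon)$.

\smallskip
For privacy, fix neighboring databases and a function $\varphi$ that is injective on their items. The excluded functions add at most $\delta_0$ to the privacy bound. By~\eqref{eq:K} and $K\ge2$, each $y\in\Gamma$ is the fingerprint of some user other than the victim. So the common item $x(y)$ of all users with fingerprint $y$ is determined by the other users' items.

\head{DP for the Data Collector}
Replace the reply in Step~7 by $(x(y))_{y\in\Gamma}$. This changes the view by at most $\delta_0$ in total variation, and the new reply is a function of the rest of the view. The proof of Theorem~\ref{thm:dp} now applies, with a uniform pad added to the records in $Q_\omega$ and $Q_\void$. Indeed, the victim's pad is independent of everything else once her inner ciphertext encrypts zeros. The final parameters are $\epsilon$ and $2\delta_0+(1+e)\delta_0+\delta_0\le\delta$.

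\head{DP for the Shuffler}
The view contains no user's coins. We may therefore replace the outer ciphertexts of \emph{all} users by encryptions of zeros, as in the proof of Theorem~\ref{thm:dp}. Fix the hash functions, the shuffler's coins, and the cells chosen by the other users. The bindings of the blanks are then a function of $\Lambda$.

The \emph{pattern} of a sample lists, for each of its $s$ places, the index of the blank there or the symbol $\mathsf{user}$. Consider four quantities in order:
\begin{enumerate}
\item the list $\Lambda$;
\item the number $U_v$ of non-blank entries with each label $v$;
\item the set $\Gamma$;
\item the patterns for all $y\in\Gamma$.
\end{enumerate}
Each uses fresh coins of the collector. The first is $(\epsilon_1,\delta_0)$-DP by Lemma~\ref{lem:probe}. The second and third are $(\epsilon_1,\delta_0)$-DP by Lemma~\ref{lem:tg}, applied to $z'$ and $z''$.

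Given the first three, the patterns are independent. Write $(c)_j=c(c-1)\cdots(c-j+1)$. In a bin with $c$ users and $z$ blanks, a pattern with $j$ user symbols and $s-j$ specified distinct blanks has probability $\pi_c=(c)_j/(c+z)_s$. By~\eqref{eq:K}, we may use $c=\max\{c_y,K\}$, which defines this stage for every $\Gamma$ on both databases. For $c\ge K$, the ratio
\[
\frac{\pi_{c+1}}{\pi_c}=\frac{c+1}{c+1-j}\cdot\frac{c+z+1-s}{c+z+1}
\]
lies between $1-s/K$ and $(1-s/K)^{-1}$. As $s/K\le\epsilon_1/4$, it lies in $[e^{-\epsilon_1/2},e^{\epsilon_1/2}]$. The victim changes $c$ in at most two bins, by at most one in each. So the fourth stage is $(\epsilon_1,0)$-DP.

It remains to generate the view from these four quantities without the victim's item. Every non-blank entry with label $v$ is a fresh encryption of $(v,k,u)$ with $k$ and $u$ uniform and independent. This holds for decoys by definition, and for users because their pads are uniform. So the entries of Step~3 can be generated from $(U_v)_v$.

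The collector's shuffle is uniform and independent of the four quantities and of the identities of the sampled users. Given these and the entries, the non-blank positions with label $v$ are therefore assigned to their $U_v$ owners by a uniform bijection, independently for each $v$. Consequently, the user symbols in all patterns occupy uniformly random distinct non-blank positions, subject to having label $g(y)$ in the pattern for $y$. The pad sent for such a position is $u\oplus x(y)$, where $u$ is its third field. The positions and pads of the blanks are already known. This generates the message of Step~6.

By composition, and counting the excluded functions $\varphi$, the modified view is $(4\epsilon_1,4\delta_0)$-DP. This suffices because $\theta\le1/4$. \qed

\subsection{Proof of Theorem~\ref{thm:kv}}
The proof of Theorem~\ref{thm:dp} does not use that the probe and the record come from the same item. It applies to any fixed outcomes of the victim's two samples on the two databases, and privacy follows by taking mixtures. The list of pairs is twice as long as $\Lambda$, so the cost changes by a constant factor.

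The number of users whose first sample has key $x$ is binomial with parameters $n\Phi_x$ and $1/\kappa$. If its mean is at least $2T$, it falls below $T$ with probability at most $e^{-T/4}\le n^{-4}$. Lemma~\ref{lem:filter} then gives the claim about listing.

The second samples are independent of $\Lambda$. Given $\Lambda\ni x$, the sum $N_{x,1}+N_{x,-1}$ is thus a binomial variable with the same parameters plus two independent samples of $\calD_2$. This gives the mean and variance of $\hat\Phi_x$. A user with value $\psi$ for key $x$ contributes $\psi/\kappa$ to the expectation of $N_{x,1}-N_{x,-1}$, and the means of the dummies cancel. Hence $\E[\hat\Sigma_x\mid\Lambda]=\Phi_x\Psi_x$. \qed

\end{document}
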